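\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\KK}{\mathcal K}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hq}{\widehat q}
\newcommand{\hH}{\widehat H}
\newcommand{\hG}{\widehat G}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\hl}{{\widehat\ell}}
\newcommand{\bd}{\bar\delta}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Estimating Dynamic Infinitesimal Policy Effects\\ at Any Horizon with Lagged Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

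\begin{document}
\maketitle

\begin{abstract}
We study inference on the long-run effect of a small change to a dynamic decision rule. Lai and Wager (2026) proved that a doubly robust estimator of this effect is asymptotically normal when the horizon is fixed, the action-value functions are smooth in the action, and the two nuisance errors have a small product. We extend their theorem to horizons that grow arbitrarily fast, and show that the doubly robust product is then no longer the best possible remainder. Pairing each weight with a residual from an earlier period removes the smoothness requirement and gives a remainder that depends on how long errors in the weights persist. The gain can be as large as the square root of the horizon. We prove a matching minimax lower bound and attain it with a data-driven lag. When the inputs to the status-quo rule have short memory, any polynomial learning rate for the weights allows root-$n$ inference on sufficiently long trajectories, with no outcome model.
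\end{abstract}

\section{Introduction}

Pricing systems, clinical protocols and recommendation engines act on the same unit many times. An analyst who holds their logs often wants to know whether a small adjustment to the current rule would raise long-run welfare. \citet{LW} formalize this question through the infinitesimal policy effect (IPE), the derivative of welfare along a perturbation of the rule. They identify the IPE without a Markov assumption and propose the augmented sequential Riesz weighted (ASRW) estimator, which combines fitted weights $\hH_t$ with fitted action-value functions $\hq_t$. Their Theorem~5 shows that ASRW is asymptotically normal if the horizon $T$ is fixed, both fits are consistent, the product of their errors is $o_p(n^{-1/2})$, and the derivative of $\hq_t$ along the perturbation is also consistent. Their polynomial bound in the horizon applies to an oracle that knows both nuisances. It leaves open how the horizon affects feasible estimation.

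This paper answers that question. Let $\kappa$ be the effective horizon and $B$ a bound on the return, so that the oracle's standard error is at most of order $B\sqrt{\kappa/n}$. Suppose that $\hq$ has per-period error $rB$. Split the error of $\hH_t$ according to how many periods ago the information determining it arrived, and let $\delta_0\ge\delta_1\ge\cdots$ bound the pieces. The usual product bound on the bias of ASRW is $B\kappa r(\sum_k\delta_k^2)^{1/2}$. We show that, when $\ell=r^2\kappa\ge1$ and under the conditions of Theorem~\ref{thm:minimax}, the best possible error is instead of order
\begin{equation}\label{eq:headline}
B\sqrt\kappa\,\bigg\{\frac1{\sqrt n}+\sum_{k<\ell}\delta_k+\Big(\ell\sum_{k\ge\ell}\delta_k^2\Big)^{1/2}\bigg\}.
\end{equation}
The nuisance terms in \eqref{eq:headline} never exceed the product bound by more than a constant factor. They improve on it by a factor of order $r\sqrt\kappa$ when errors in the weights are short-lived.

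We establish three results. Theorem~\ref{thm:clt} is a central limit theorem that allows any relation between $T$ and $n$. At a fixed horizon and lag zero it reduces to the theorem of Lai and Wager, and at every positive lag it needs no smoothness of the true or fitted action-value functions. Theorem~\ref{thm:adapt} attains \eqref{eq:headline} from the same fits that ASRW uses, without knowledge of $r$ or the $\delta_k$. Theorem~\ref{thm:minimax} shows that no estimator does better.

Our starting point is that the best forecast of the total return is a bounded martingale. Over a long trajectory it can therefore move only a little in a typical period, and a forecast made $\ell$ periods ago is nearly as good as today's. The older forecast, however, is uncorrelated with every error in the weights that has arisen since. We accordingly pair the weight from period $t$ with the residual from period $t-\ell$.

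\subsection{Related Work}

We use the causal model of \citet{R86}. The estimand, its identification and the ASRW construction are due to \citet{LW}, who build on doubly robust and debiased estimation \citep{RRZ,DML,CNS}. \citet{KU} derive efficiency bounds for off-policy gradients of a known parametric policy. For randomized experiments with known assignment probabilities, \citet{JPX} study truncated policy gradients on a single long trajectory. A recent augmented version (arXiv:2612.32477) also extends the outcome window backward. It does so to capture delayed outcomes, and its predictor still uses the current history. We move the predictor itself backward, in order to control the bias from estimated weights.

Our lower bound is stated in the structure-agnostic framework of \citet{BKW}, in which only the accuracy of the fits is known. In one-period problems the doubly robust product is optimal in this sense \citep{JS24,JS25}. \citet{GYCF} and \citet{Gu} improve on it by using the hypothesis class behind the fits. We use no such class, and our gain comes from the time structure of the data. For one-period average derivatives, \citet{KS} smooth a nondifferentiable fit while retaining smoothness assumptions on the true regression.

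Several of our tools are classical. Action-independent baselines are standard in policy-gradient methods \citep{W92,GBB}, and \citet{Tucker} found empirically that action dependence adds little to them. Bounding a sum of one-step variances by the variance of the return is a familiar device in reinforcement learning \citep{AMK}. The decomposition by age is the projective decomposition of \citet{Hannan} and \citet{Wu}. The expression in \eqref{eq:headline} is the formula of \citet{Holm} for the interpolation functional between $\ell^1$ and $\ell^2$, and our choice of lag follows the principle of \citet{Lepski}.

\section{Infinitesimal Policy Effects over Long Horizons}

We observe $n$ independent copies of a trajectory $Z=(X_t,A_t,Y_t)_{t\le T}$ of covariates, actions and outcomes. The history before action $t$ is $S_t=(X_1,A_1,Y_1,\dots,X_t)$, and $A_t$ has density $\pi_t(\cdot\mid S_t)$ with respect to a measure $\lambda$. For a discount factor $\gamma\in(0,1]$ and an outcome bound $Y_{\max}$, put
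\[
w_t=\gamma^{t-1},\qquad \kappa=\sum_{t=1}^Tw_t,\qquad B=\kappa Y_{\max},\qquad
\Gamma_t=\sum_{u=t}^T\gamma^{u-t}Y_u,\qquad G=\Gamma_1 .
\]
The action-value function is $q_t^\star=\E[\Gamma_t\mid S_t,A_t]$. A perturbation passes the status-quo action through a Markov kernel $M_{t,\varepsilon}$, which is the identity at $\varepsilon=0$, and so produces a policy $\pi_{t,\varepsilon}$. The IPE is the right derivative $\Theta=\frac{d}{d\varepsilon}\E_\varepsilon[G]|_{\varepsilon=0+}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Consistency and sequential unconfoundedness hold, so that all policies share the same initial law and transition kernels. Under every policy considered, $|Y_t|\le Y_{\max}$. There are weights $H_t^\star(S_t,A_t)\in L^2$ such that
\begin{equation}\label{eq:l1}
\E\int\big|\pi_{t,\varepsilon}(a\mid S_t)-\{1+\varepsilon H^\star_t(S_t,a)\}\pi_t(a\mid S_t)\big|\,d\lambda(a)=o(\varepsilon).
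\end{equation}
\end{assumption}

Condition \eqref{eq:l1} combines the policy differentiability and first-order support conditions of \citet{LW}. Let $\mathcal Q_t$ be the set of bounded $q$ for which $L_tq=\lim_{\varepsilon\downarrow0}(M_{t,\varepsilon}q-q)/\varepsilon$ exists in $L^1$. For the shift $a\mapsto a+\varepsilon$ we have $H_t^\star=-\partial_a\log\pi_t$ and $L_tq=\partial_aq$. Unlike Lai and Wager, we do not assume that $q_t^\star\in\mathcal Q_t$. The next lemma is the part of their Lemma~1 and Theorem~2 that does not need this condition. All proofs are in the appendix.

\begin{lemma}[Identification]\label{lem:id}
We have $\E[H_t^\star\mid S_t]=0$ and $\Theta=\sum_t\E[H_t^\star G]=\sum_tw_t\E[H_t^\star\Gamma_t]$. If $q\in\mathcal Q_t$, then $\E[L_tq-H_t^\star q\mid S_t]=0$.
\end{lemma}

Let $\F_t=\sigma(S_t,A_t)$, with $\F_t$ trivial for $t\le0$ and $\F_{T+1}=\sigma(Z)$. The best forecast of the return at time $t$ is $G_t^\star=\E[G\mid\F_t]$. We call an integer lag $\ell\ge0$ \emph{admissible} if $\gamma^\ell\ge1/4$. Lag zero is always admissible. If $\gamma\ge1/2$, so is every $\ell\le\kappa$, because $\gamma^{1/(1-\gamma)}\ge1/4$ on $[1/2,1)$.

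\begin{lemma}[Forecasts move slowly]\label{lem:budget}
If $\E\Var(G\mid\F_{t-1})\le b^2w_t^2$ for all $t\le T$, then for every admissible $\ell$,
\[
\sum_{t=1}^Tw_t^{-1}\,\E(G_t^\star-G^\star_{t-\ell})^2\le 2\ell\gamma^{1-\ell}b^2\le8\ell b^2 .
\]
If $\gamma\ge1/2$, the hypothesis holds with $b=2B$.
\end{lemma}

For a sequence $f=(f_t)_{t\le T}$ of random variables we use the per-period norm
\[
\|f\|^2=\frac1\kappa\sum_{t=1}^Tw_t\,\E f_t^2,
\]
and $\|\cdot\|_2$ denotes the $L^2$ norm of a single variable. Norms and moments of fitted functions refer to a fresh trajectory, with the fit held fixed.

\begin{definition}[Age profile]
Given square-integrable fitted weights, let $h_t=\hH_t-\E\hH_t-H_t^\star$ and
\[
h_t^{\ge k}=\E[h_t\mid\F_{t-k}],\qquad h_t^{(k)}=h_t^{\ge k}-h_t^{\ge k+1}.
\]
The age profile of the error is $\delta_k=\|h^{(k)}\|$, $0\le k<T$. Its persistent part at lag $\ell$ has size $\Delta_\ell=\|h^{\ge\ell}\|=(\sum_{k\ge\ell}\delta_k^2)^{1/2}$.
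\end{definition}

Every fit has such a profile, and $\Delta_0\le\|\hH-H^\star\|$. An error that depends only on an independent shock in the current period has age zero. An error that depends on a baseline covariate is spread over all ages.

\section{Estimation with Lagged Residuals}

By a \emph{critic} we mean a sequence $q=(q_t)$ of functions of $(S_t,A_t)$ bounded by $B$. A critic gives $\F_s$-measurable forecasts of the return,
\[
G_s(q)=\sum_{u<s}w_uY_u+w_sq_s\quad(s\ge1),\qquad G_s(q)=0\quad(s\le0).
\]
Write $\hG_s=G_s(\hq)$. Given fits $(\hq,\hH)$ and an independent sample of $m\ge2$ trajectories, the lag-$\ell$ estimator is
\begin{equation}\label{eq:est}
\hT_\ell=\sum_{t=1}^T\widehat{\Cov}\big(\hH_t,\;G-\hG_{t-\ell}\big)+\one\{\ell=0\}\sum_{t=1}^Tw_t\,\E_m[L_t\hq_t],
\end{equation}
where $\E_m$ is the sample mean and $\widehat{\Cov}$ is the unbiased sample covariance. Whenever $\ell=0$, critics are required to lie in $\mathcal Q_t$. Since $G-\hG_t=w_t(\Gamma_t-\hq_t)$, lag zero gives ASRW with centered weights. At a positive lag the critic is never differentiated.

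Define the centered residuals and the known-weight score by
\[
e^\ell_t(q)=\frac{G-G_{t-\ell}(q)-\E[G-G_{t-\ell}(q)]}{w_t},\qquad
\psi_\ell(q)=\sum_{t=1}^Tw_t\big\{H_t^\star e_t^\ell(q)+\one\{\ell=0\}L_tq_t\big\}.
\]
By Lemma~\ref{lem:id}, $\E\psi_\ell(q)=\Theta$ for every critic and lag. The oracle score of Lai and Wager is $\psi_0(q^\star)$. We say that $q$ \emph{has scale $b$ at lag $\ell$} if
\begin{equation}\label{eq:scale}
\E[e_t^\ell(q)^2\mid\F_t]\le b^2\quad\text{almost surely, for all }t .
\end{equation}
At an admissible lag, $|G-G_{t-\ell}(q)|\le8Bw_t$, so every critic has scale $16B$. We keep $b$ general because returns fluctuate much less than $B$ when outcomes are weakly dependent.

The next lemma takes the place of the mixed-bias identity. Only the persistent part of the weight error multiplies the error of the critic.

\begin{lemma}[Lagged mixed bias]\label{lem:error}
Let $\ell$ be admissible, and let $\hq$ have scale $b$ at lag $\ell$. With the fits held fixed,
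\[
\E\big|\hT_\ell-\E_m\psi_\ell(\hq)\big|\le|\beta_\ell|+b\sqrt\kappa\,\bigg\{10\sum_{k<\ell}\delta_k+3\sqrt{\frac\kappa m}\,\Delta_\ell+\frac{2\|H^\star\|}m\bigg\},
\]
where $\beta_\ell=\sum_t\E[h_t^{\ge\ell}(G-\hG_{t-\ell})]$. Moreover $|\beta_\ell|\le\kappa\Pi_\ell$, where
\[
\Pi_\ell=\frac1\kappa\sum_{t>\ell}w_{t-\ell}\,\|h_t^{\ge\ell}\|_2\,\sd(\hq_{t-\ell}-q^\star_{t-\ell})\le\Delta_\ell\min\{2\|\hq-q^\star\|,\,b\}.
\]
\end{lemma}

We now cross-fit, using a fixed number $K$ of folds of size $m=n/K$. On each fold we compute \eqref{eq:est} with fits from the other folds, and we average the results. Let $\widehat\sigma^2$ be the sample variance of the $n$ jackknife pseudo-values, each computed within its fold with the fits and the lag held fixed. In asymptotic statements the law of $Z$ and the quantities $T$, $\gamma$, $Y_{\max}$, $\ell$ and $b$ may all depend on $n$.

\begin{theorem}[Asymptotic normality at any horizon]\label{thm:clt}
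Suppose that the variables $(H_t^\star)^2$ are uniformly integrable over $t$ and $n$. Let $\ell$ be admissible, and let $\hq$ and a nonrandom critic $q^\dagger$ have scale $b$ at lag $\ell$. Assume that, on each fold,
\begin{enumerate}
\item[(i)] $\|\hq-q^\dagger\|=o_p(b)$ and, only if $\ell=0$, $\|L(\hq-q^\dagger)\|=o_p(b)$;
\item[(ii)] $\sqrt\kappa\,\Delta_\ell=o_p(1)$;
\item[(iii)] $\sum_{k<\ell}\delta_k+\sqrt\kappa\,\Pi_\ell/b=o_p(n^{-1/2})$.
\end{enumerate}
Then, with $\psi=\psi_\ell(q^\dagger)$,
\begin{equation}\label{eq:expansion}
\hT_\ell=\E_n\psi+o_p\big(b\sqrt{\kappa/n}\big).
\end{equation}
If also $\sigma^2=\Var(\psi)\ge cb^2\kappa$ for a constant $c>0$, and $(\psi-\Theta)^2/\sigma^2$ is uniformly integrable over $n$, then $\widehat\sigma/\sigma\to_p1$ and $\sqrt n(\hT_\ell-\Theta)/\widehat\sigma\Rightarrow\mathcal N(0,1)$.
\end{theorem}

For a fixed law and horizon, take $\ell=0$ and $q^\dagger=q^\star$. The hypotheses of Theorem~5 of \citet{LW} then imply (i)--(iii), and \eqref{eq:expansion} is the oracle equivalence that they prove. The next result shows that a moderate lag costs no precision.

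\begin{proposition}[The oracle limit is preserved]\label{prop:oracle}
Suppose that the $(H_t^\star)^2$ are uniformly integrable, that $1\le\ell=o(\kappa)$ is admissible, and that $q^\star$ has scale $b$ at lag $\ell$. Then $\|\psi_\ell(q^\star)-\psi_1(q^\star)\|_2=o(b\sqrt\kappa)$. If $q_t^\star\in\mathcal Q_t$ and $\|Lq^\star\|=o(b)$, the same holds with $\psi_0(q^\star)$ in place of $\psi_1(q^\star)$. The condition on $\|Lq^\star\|$ is automatic when the $L_t$ are uniformly bounded on $L^2$.
\end{proposition}

The rate conditions become very weak when the status-quo rule has short memory. Suppose that $H^\star_t$ and $\hH_t$ are functions of an $\F_t$-measurable summary $O_t$, and put
\[
\rho_k=\sup_{t,f}\frac{\sd(\E[f(O_t)\mid\F_{t-k}])}{\sd(f(O_t))},\qquad\tau=\sum_{k\ge0}\rho_k .
\]
A bound on $\tau$ concerns only this summary. Outcomes may still depend on the entire past.

\begin{corollary}[No rate for the critic]\label{cor}
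Let $\gamma\ge1/2$ and $\ell=\lfloor\sqrt\kappa\rfloor$. If $\tau\|\hH-H^\star\|=o_p(n^{-1/2})$, then conditions (ii) and (iii) hold for every critic. In particular, (i)--(iii) hold for a critic that converges arbitrarily slowly, and for $\hq=q^\dagger=0$.
\end{corollary}

A per-period error below $n^{-1/2}$ is realistic here, because a stationary rule can be learned from all $nT$ decisions. If $\tau=O(1)$ and $\|\hH-H^\star\|=O_p((nT)^{-\alpha})$ for some $\alpha>0$, the corollary applies once $T/n^{1/(2\alpha)-1}\to\infty$.

For general profiles, the right lag depends on the accuracy of the critic. We choose it by checking whether the fitted forecasts move as slowly as Lemma~\ref{lem:budget} says the true ones do. Let $\gamma\ge1/2$ and $K\ge3$. For each scoring fold, proceed as follows.
\begin{enumerate}
\item Reserve a second fold for selection, and fit $(\hq,\hH)$ on the remaining folds.
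\item Let $\mathcal L=\{2^j\lceil\kappa/m\rceil:j\ge0\}\cap[1,\kappa]$. On the selection fold, compute
\[
\widehat D_\ell^2=\E_m\Big[\sum_tw_t^{-1}(\hG_t-\hG_{t-\ell})^2\Big],\qquad\ell\in\mathcal L .
\]
\item Let $\hl$ be the least $\ell\in\mathcal L$ such that $\widehat D_j\le15B\sqrt j$ for all $j\in\mathcal L$ with $j\ge\ell$. Compute $\hT_\hl$ on the scoring fold.
\end{enumerate}
The largest lag always qualifies, since it exceeds $\kappa/2$ and $\widehat D_\ell\le10B\sqrt\kappa$. Let $\hT$ be the average over folds.

For a nonincreasing sequence $\bd_k\ge0$, $0\le k<T$, define
\[
\KK(x)=\max\Big\{\sum_k\bd_ku_k:\ 0\le u_k\le1,\ \sum_ku_k^2\le x^2\Big\},\qquad
\bar\Delta_\ell=\Big(\sum_{k\ge\ell}\bd_k^2\Big)^{1/2}.
\]
Then $\KK(x)\le\min\{x\bar\Delta_0,\sum_k\bd_k\}$, and $\KK(x)=x\bar\Delta_0$ for $x\le1$. For an integer $\ell\ge1$, $\KK(\sqrt\ell)$ is within a factor two of $\sum_{k<\ell}\bd_k+\sqrt\ell\,\bar\Delta_\ell$, the expression in \eqref{eq:headline}. We consider fits that satisfy
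\begin{equation}\label{eq:model}
\delta_k\le\bd_k\ \text{ for all }k,\qquad\|\hq-q^\star\|\le rB,\qquad\text{where }n^{-1/2}\le r\le1 .
\end{equation}

\begin{theorem}[Data-driven lag]\label{thm:adapt}
Let $\gamma\ge1/2$.
\begin{enumerate}
\item[(a)] If \eqref{eq:model} holds on each fold, then for a constant $C$ depending only on $K$,
\[
\E|\hT-\Theta|\le CB\sqrt\kappa\,\big\{\|H^\star\|\,n^{-1/2}+\bd_0+\KK(r\sqrt\kappa)\big\}.
\]
\item[(b)] Suppose that the $(H_t^\star)^2$ are uniformly integrable, that \eqref{eq:model} holds with probability tending to one, that $r\to0$, and that $\bd_0+\KK(r\sqrt\kappa)=o(n^{-1/2})$. Then $\hT$ satisfies \eqref{eq:expansion} with $\psi=\psi_1(q^\star)$ and $b=16B$, and the last sentence of Theorem~\ref{thm:clt} applies to it.
\end{enumerate}
\end{theorem}

We close this section by showing that the bound cannot be improved. Consider the shift perturbation with real-valued actions. For nonrandom fits $(\hq,\hH)$, let $\mathcal P(\hq,\hH)$ be the set of laws that satisfy Assumption~\ref{ass}, $\|H^\star\|\le2$ and \eqref{eq:model}. Define
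\[
\mathcal R=\sup_{\hq,\hH}\ \inf_{\widetilde\Theta}\ \sup_{P\in\mathcal P(\hq,\hH)}\E_P|\widetilde\Theta-\Theta(P)|,
\]
where the outer supremum also ranges over covariate spaces, and $\widetilde\Theta$ is any estimator based on $n$ trajectories. Define $\mathcal R_{\rm smooth}$ in the same way, with the further requirements that $\hq_t,q_t^\star\in\mathcal Q_t$ and $\|L\hq\|,\|Lq^\star\|\le B$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
Let $n\ge2$, $T\ge1$, $\gamma\ge1/2$ and $n^{-1/2}\le r\le1$. Let $\bd$ be nonincreasing, with $\sum_k\bd_k\le1$ and $\bd_k=0$ for $k\ge\kappa$. Up to absolute constants,
\[
\mathcal R\asymp B\sqrt\kappa\,\big\{n^{-1/2}+\bd_0+\KK(r\sqrt\kappa)\big\},\qquad
\mathcal R_{\rm smooth}\asymp B\sqrt\kappa\,\big\{n^{-1/2}+\KK(r\sqrt\kappa)\big\}.
\]
\end{theorem}

The restriction to ages below $\kappa$ is vacuous when $\gamma=1$. The theorem shows that the rate condition of Theorem~\ref{thm:adapt}(b), with $O$ in place of $o$, is necessary for the rate $B\sqrt{\kappa/n}$. It also shows when smoothness in the action matters. If $r\sqrt\kappa\ge1$, which is always so when $\kappa\ge n$, then $\bd_0\le\KK(r\sqrt\kappa)$ and the two risks have the same order.

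\section{Examples}

We illustrate the results analytically, using the shift perturbation with $\gamma=1$, so that $\kappa=T$.

\begin{example}[\textbf{ASRW can fail where lagging succeeds}]
Let $T=n^3$, $T_0=\lceil T/2\rceil$ and $Y_{\max}=1/T$, so that $B=1$. Take independent standard normal actions and independent fair signs $X_1,\dots,X_T,R$, and let $Y_t=R\,\one\{t\ge T_0\}/T$. Suppose that
\[
\hH_t=H_t^\star+n^{-1}X_t,\qquad\hq_t=q_t^\star+n^{-1/2}X_t\one\{t\le T_0\}.
\]
All the rate conditions of Lai and Wager hold uniformly in $t$, and the product of the errors is at most $n^{-3/2}$. The oracle score is $G\sum_{t\le T_0}A_t$, so the oracle standard error has order $n$. ASRW has bias $-T_0n^{-3/2}$, which is of order $\sqrt n$ standard errors. The weight error has age zero, so $\bd_0+\KK(r\sqrt T)\le2/n$, and Theorem~\ref{thm:adapt} gives the oracle's normal limit from the same fits.
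\end{example}

\begin{example}[\textbf{From short to long memory}]
Let $r^2T\ge1$, and take $\delta$ small enough that $\sum_k\bd_k\le1$. The nuisance term in the minimax risk, divided by $B\sqrt T$, has order
\[
\begin{cases}
\delta&\text{if }\bd_k=\delta(k+1)^{-s},\ s>1,\\
\delta\,(r^2T)^{1-s}&\text{if }\bd_k=\delta(k+1)^{-s},\ 1/2<s<1,\\
\delta\,r\sqrt T&\text{if }\bd_k=\delta/\sqrt T .
\end{cases}
\]
In all three cases the per-period weight error has order $\delta$, and the product bound gives $\delta r\sqrt T$. The last case shows that no estimator can achieve the oracle rate at growing horizons under the condition $\delta r=o(n^{-1/2})$ alone.
\end{example}

\begin{example}[\textbf{A rough policy and no outcome model}]\label{ex:holder}
Let $X_t\in[0,1]^p$ and $A_t\mid S_t\sim\mathcal N(\mu(X_t),1)$, where the fixed function $\mu$ is unknown, bounded by one, and H\"older with exponent $s\in(0,1]$. Suppose that $O_t=(X_t,A_t)$ has $\tau=O(1)$. We show in the appendix that a pooled histogram regression gives $\|\hH-H^\star\|=O_p((nT)^{-s/(2s+p)})$. By Corollary~\ref{cor}, the expansion \eqref{eq:expansion} holds with $\hq=0$ for every $s>0$ and every bounded outcome process, provided that $T/n^{p/(2s)}\to\infty$. By comparison, root-$n$ estimation of related one-period functionals requires the smoothness indices of the two nuisances to sum to at least $p/2$ \citep{RTLV}.
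\end{example}

\section{Discussion}

A long horizon affects feasible estimation of the IPE in two ways. It amplifies persistent errors in the weights, and no estimator can avoid this. It also makes the return forecast change slowly, and lagging exploits this to limit the damage from short-lived errors. The function $\KK$ gives the balance between the two effects.

Our gains concern growing horizons. At a fixed horizon we recover the guarantee of \citet{LW} and do not sharpen its product condition. The normal limits require the nondegeneracy stated in Theorem~\ref{thm:clt}. The lower bound is proved for shifts, with $r\ge n^{-1/2}$ and $\sum_k\bd_k\le1$. For larger persistent errors it may be possible to learn the error within each trajectory, and we leave that regime open. We have not studied numerical performance or optimized the constants in the selection rule.

\appendix
\section{Proof of technical results}

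Throughout, $d_t=G_t^\star-G_{t-1}^\star$, and $C$ denotes a constant that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:id}}

Both policies in \eqref{eq:l1} integrate to one, so $\E[H_t^\star\mid S_t]=0$. Let $P_t^\varepsilon$ be the law of $S_t$ under the perturbed policy, with $S_{T+1}=Z$, and let $V_t=\sum_{u<t}H_u^\star$. We claim that $P_t^\varepsilon=(1+\varepsilon V_t)P_t^0+o(\varepsilon)$ in total variation. This holds for $t=1$. Markov kernels do not increase the total variation norm, so the claim at $t$ shows that $(S_t,A_t)$ has law
\[
P_t^0\otimes\pi_{t,\varepsilon}+\varepsilon(V_tP_t^0)\otimes\pi_{t,\varepsilon}+o(\varepsilon).
\]
Expand the first term by \eqref{eq:l1}. In the second, dominated convergence lets us replace $\pi_{t,\varepsilon}$ by $\pi_t$ at a cost of $o(\varepsilon)$. Appending the common transition kernel gives the claim at $t+1$.

Integrating the bounded variable $G$ gives $\Theta=\sum_t\E[H_t^\star G]$. The second formula follows because $G-w_t\Gamma_t$ is a function of $S_t$. Finally, $\E[L_tq\mid S_t]$ and $\E[H_t^\star q\mid S_t]$ are both the $L^1$ limit of $\varepsilon^{-1}\int q(\pi_{t,\varepsilon}-\pi_t)\,d\lambda$. \qed

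\subsection{Proof of Lemma~\ref{lem:budget}}

The hypothesis says that $\sum_{u\ge s}\E d_u^2\le b^2w_s^2$. Write $1/w_u=\sum_{s\le u}c_s$, with $c_1=1$ and $c_s=(1-\gamma)/w_s$ for $s\ge2$. Then
\[
\sum_{u\le T}\frac{\E d_u^2}{w_u}\le b^2\sum_sc_sw_s^2=b^2\Big\{1+(1-\gamma)\sum_{s\ge2}w_s\Big\}\le2b^2 .
\]
Now $\E(G_t^\star-G_{t-\ell}^\star)^2=\sum_{t-\ell<u\le t}\E d_u^2$. Each $u$ appears for at most $\ell$ values of $t$, and for these $w_t^{-1}\le\gamma^{1-\ell}w_u^{-1}$. This proves the bound. For the last claim, $\Var(G)\le B^2$, and $\Var(G\mid\F_{t-1})\le w_{t-1}^2B^2\le4w_t^2B^2$ for $t\ge2$. \qed

\subsection{Proof of Lemma~\ref{lem:error}}

Write $e_t=e_t^\ell(\hq)$. Sample covariances are unchanged by centering their arguments. Hence
\begin{equation}\label{eq:decomp}
\hT_\ell-\E_m\psi_\ell(\hq)=\sum_{k<\ell}\E_mR_k+\E_mR_{\ge}-U,
\end{equation}
where $R_k=\sum_tw_th_t^{(k)}e_t$, $R_\ge=\sum_tw_th_t^{\ge\ell}e_t$, and
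\[
U=\frac1{m(m-1)}\sum_{i\ne j}\phi_{ij},\qquad\phi_{ij}=\sum_tw_t\,(H_t^\star+h_t)(Z_i)\,e_t(Z_j).
\]

\paragraph{Step 1. Recent errors.}
Fix $k<\ell$. The variables $\eta_s=h_{s+k}^{(k)}$, $1\le s\le T-k$, are martingale differences for $(\F_s)$. Set $\eta_s=0$ for larger $s$. By admissibility, $v^2:=\sum_sw_s\E\eta_s^2\le4\kappa\delta_k^2$. We have $w_{s+k}e_{s+k}=G-N_s$, where $N_s$ is $\F_{s-1}$-measurable because $k<\ell$. Thus
\begin{equation}\label{eq:three}
R_k=\sum_s\eta_s(G-G_s^\star)+\sum_s\eta_sd_s+\sum_s\eta_s(G_{s-1}^\star-N_s).
\end{equation}
Since $\ell\ge1$, condition \eqref{eq:scale} and the tower property give
\[
\Var(G\mid\F_s)\le b^2w_s^2,\qquad\Var(G\mid\F_{s-1})\le b^2w_s^2,\qquad|G^\star_{s-1}-N_s|\le bw_s .
\]
The third sum in \eqref{eq:three} has orthogonal terms, so its $L^2$ norm is at most $bv$. By Cauchy--Schwarz and Lemma~\ref{lem:budget} at lag one, the second has $L^1$ norm at most $\sqrt2\,bv$.

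For the first sum we use a summation by parts from the theory of BMO martingales \citep{Garsia}. Let $F_u=\sum_{s\le u}\eta_s$, $J_u=\max_{s\le u}F_s^2$ and $J_0=0$. The sum equals $\sum_{u\le T}F_ud_{u+1}$, whose terms are orthogonal. With the convention $w_{T+1}=0$, its second moment is at most
\begin{align*}
\E\sum_uJ_ud_{u+1}^2&=\sum_s\E\big[(J_s-J_{s-1})\Var(G\mid\F_s)\big]\\
&\le b^2\sum_s(w_s^2-w_{s+1}^2)\,\E J_s\le4b^2\sum_sw_s^2\,\E\eta_s^2\le4b^2v^2,
\end{align*}
where we used Doob's inequality $\E J_s\le4\sum_{u\le s}\E\eta_u^2$. Therefore
\begin{equation}\label{eq:recent}
\E|R_k|\le(3+\sqrt2)\,bv\le9b\sqrt\kappa\,\delta_k .
\end{equation}

\paragraph{Step 2. Persistent errors.}
We have $\E R_\ge=\beta_\ell$ and, by \eqref{eq:scale},
\begin{equation}\label{eq:persistent}
\|R_\ge\|_2\le b\sum_tw_t\|h_t^{\ge\ell}\|_2\le b\kappa\Delta_\ell .
\end{equation}
Hence $\E|\E_mR_\ge|\le|\beta_\ell|+b\kappa\Delta_\ell/\sqrt m$. The variable $h_t^{\ge\ell}$ is centered and $\F_{t-\ell}$-measurable, and it vanishes for $t\le\ell$. Conditioning on $\F_{t-\ell}$ gives
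\begin{equation}\label{eq:beta}
\beta_\ell=-\sum_{t>\ell}w_{t-\ell}\Cov\big(h_t^{\ge\ell},\,\hq_{t-\ell}-q_{t-\ell}^\star\big),
\end{equation}
so $|\beta_\ell|\le\kappa\Pi_\ell$. The first bound on $\Pi_\ell$ follows from Cauchy--Schwarz and $w_{t-\ell}\le4w_t$. The second follows from $w_{t-\ell}\sd(\hq_{t-\ell}-q_{t-\ell}^\star)=w_t\|\E[e_t\mid\F_{t-\ell}]\|_2\le w_tb$.

\paragraph{Step 3. The centering term.}
The sequences $H^\star$ and $h^{(k)}$ each have orthogonal terms. Since $Z_1$ and $Z_2$ are independent and $\E e_t^2\le b^2$,
\begin{equation}\label{eq:kernel}
\|\phi_{12}\|_2\le b\sqrt\kappa\,\Big\{\|H^\star\|+\sum_{k<\ell}\delta_k+\sqrt\kappa\,\Delta_\ell\Big\}.
\end{equation}
The kernel has mean zero given either argument, so $\E U^2\le2\|\phi_{12}\|_2^2/\{m(m-1)\}\le4\|\phi_{12}\|_2^2/m^2$. Substituting the three steps into \eqref{eq:decomp} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

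Fix a fold and condition on the fits. Uniform integrability gives $\|H^\star\|=O(1)$. By Lemma~\ref{lem:error}, conditions (ii) and (iii), and Markov's inequality, the fold estimate equals $\E_m\psi_\ell(\hq)+o_p(b\sqrt{\kappa/n})$.

Let $u_t=e_t^\ell(\hq)-e_t^\ell(q^\dagger)$. This variable is $\F_{t-\ell}$-measurable, so \eqref{eq:scale} gives $|u_t|\le2b$. Admissibility gives $\|u\|\le2\|\hq-q^\dagger\|=o_p(b)$. For any $M>0$ and any sequence with $|u_t|\le Cb$,
\begin{equation}\label{eq:ui}
\|H^\star u\|^2\le M\|u\|^2+C^2b^2\sup_t\E\big[(H_t^\star)^2\one\{(H_t^\star)^2>M\}\big].
\end{equation}
Letting $n$ and then $M$ grow shows that $\|H^\star u\|=o_p(b)$. By Lemma~\ref{lem:id}, the terms of
\[
\psi_\ell(\hq)-\psi=\sum_tw_t\big\{H_t^\star u_t+\one\{\ell=0\}L_t(\hq_t-q_t^\dagger)\big\}
\]
are martingale differences. The sum therefore has mean zero and, by (i), $L^2$ norm $o_p(b\sqrt\kappa)$. Chebyshev's inequality and averaging over folds give \eqref{eq:expansion}.

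Under the further hypotheses, Lindeberg's theorem applies to $\E_n\psi$, and the sample variance of $\psi/\sigma$ tends to one in probability. It remains to show that the pseudo-values differ from the $\psi(Z_i)$ by $o_p(b\sqrt\kappa)$ in empirical root mean square. By \eqref{eq:decomp}, the $i$th difference is
\[
\{\psi_\ell(\hq)-\psi\}(Z_i)+R_\ge(Z_i)+\sum_{k<\ell}R_k(Z_i)-\Big\{\frac1{m-1}\sum_{j\ne i}(\phi_{ij}+\phi_{ji})-U_{-i}\Big\},
\]
where $U_{-i}$ omits trajectory $i$. The first term was bounded above, and the second is handled by \eqref{eq:persistent} and (ii). For the third, use $(\E_mf^2)^{1/2}\le\sqrt m\,\E_m|f|$ together with \eqref{eq:recent} and (iii). The last has second moment at most $C\|\phi_{12}\|_2^2/m$, which is $O_p(b^2\kappa/m)$ by \eqref{eq:kernel}. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

For $j\in\{0,1\}$, let
\[
u_t=e_t^\ell(q^\star)-e_t^j(q^\star)=\frac{G_{t-j}^\star-G_{t-\ell}^\star}{w_t}=\E[e_t^\ell(q^\star)\mid\F_{t-j}].
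\]
Then $|u_t|\le b$, and Lemma~\ref{lem:budget} gives $\|u\|^2\le8\ell b^2/\kappa=o(b^2)$. When $j=0$, $u_t-q_t^\star$ is a function of $S_t$. By Lemma~\ref{lem:id}, the difference
\[
\psi_\ell(q^\star)-\psi_j(q^\star)=\sum_tw_t\big\{H_t^\star u_t-\one\{j=0\}L_tq_t^\star\big\}
\]
is a sum of martingale differences, and \eqref{eq:ui} gives the first two claims. Since $L_t$ annihilates functions of $S_t$, we have $L_tq_t^\star=L_tu_t$ when $j=0$, which gives the third. \qed

\subsection{Proof of Corollary~\ref{cor}}

The error $h_t$ is a centered function of $O_t$, so $\delta_k\le\Delta_k\le\rho_k\|\hH-H^\star\|$. The sequence $\rho_k$ is nonincreasing, so $\sqrt\kappa\,\rho_\ell\le(\ell+1)\rho_\ell\le\tau$. Thus $\sum_{k<\ell}\delta_k$ and $\sqrt\kappa\,\Delta_\ell$ are both at most $\tau\|\hH-H^\star\|$. Since $\Pi_\ell\le b\Delta_\ell$, conditions (ii) and (iii) follow. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

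\paragraph{Step 1. Preliminary bounds.}
The function $\KK$ is nondecreasing, and rescaling $u$ shows that $\KK(x)/x$ is nonincreasing. For integers $\ell\ge1$,
\begin{equation}\label{eq:K}
\KK(y)\le\Big(1+\frac yx\Big)\KK(x),\qquad
\sum_{k<\ell}\bd_k\le\bd_0+\KK(\sqrt{\ell-1}),\qquad
x\bar\Delta_\ell\le\KK(x)\ \text{ if }x^2\le\ell .
\end{equation}
The first two inequalities are immediate. For the third it suffices to take $x=\sqrt\ell$ and $\bar\Delta_\ell>0$. If $\sqrt\ell\,\bd_\ell\le\bar\Delta_\ell$, use $u_k=\sqrt\ell\,\bd_k\one\{k\ge\ell\}/\bar\Delta_\ell$. Otherwise $\sqrt\ell\,\bar\Delta_\ell\le\ell\bd_\ell\le\sum_{k<\ell}\bd_k\le\KK(\sqrt\ell)$.

We also need the bound, for every critic and admissible lag,
\begin{equation}\label{eq:var}
\|\psi_\ell(q)\|_2\le\sqrt\kappa\,\big\{18B\|H^\star\|+\one\{\ell=0\}\|Lq\|\big\}.
\end{equation}
To prove it, write $e_t^\ell(q)=\Gamma_t-v_t$, where $|v_t|\le17B$. The variable $v_t$ is a function of $S_t$ if $\ell\ge1$, and equals $q_t$ plus a constant if $\ell=0$. The terms $w_t\{\one\{\ell=0\}L_tq_t-H_t^\star v_t\}$ are therefore martingale differences. The remaining part is rearranged as in Proposition~6 of \citet{LW}:
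\[
\Big\|\sum_tw_tH_t^\star\Gamma_t\Big\|_2=\Big\|\sum_uw_uY_u\sum_{t\le u}H_t^\star\Big\|_2
\le Y_{\max}\Big(\kappa\sum_uw_u\sum_{t\le u}\E(H_t^\star)^2\Big)^{1/2}\le B\sqrt\kappa\,\|H^\star\|.
\]

\paragraph{Step 2. The selected lag is not too large.}
Fix a scoring fold, and condition on fits that satisfy \eqref{eq:model}. Put $x=\sqrt\kappa\max(r,m^{-1/2})$. Then $x^2\le\kappa$ and $\KK(x)\le\sqrt K\,\KK(r\sqrt\kappa)$. Let $\ell_*$ be the least element of $\mathcal L$ that is at least $x^2$, or the largest element if there is none. Then $x^2\le2\ell_*$ and $\ell_*-1\le2x^2$.

Let $D_\ell^2=\E\widehat D_\ell^2$. The variables averaged in $\widehat D_\ell^2$ lie in $[0,100B^2\kappa]$, so $\Var(\widehat D_\ell^2)\le100B^2\kappa D_\ell^2/m$. Since $D_\ell|\widehat D_\ell-D_\ell|\le|\widehat D_\ell^2-D_\ell^2|$,
\begin{equation}\label{eq:Dhat}
\E(\widehat D_\ell-D_\ell)^2\le100B^2\kappa/m .
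\end{equation}
We have $\hG_s-G_s^\star=w_s(\hq_s-q_s^\star)$ for $s\ge1$, and $|\hG_s-G_s^\star|\le B$ for $s\le0$. The triangle inequality and Lemma~\ref{lem:budget} give
\[
D_\ell\le(\sqrt{32}+2)B\sqrt\ell+3Bx,
\]
which is at most $11B\sqrt\ell$ when $\ell\ge x^2$. By \eqref{eq:Dhat}, the test at such a lag fails with probability at most $7\kappa/(m\ell)$. If $\hl>\ell_*$, the test fails at $\hl/2\ge\ell_*\ge x^2$. All lags in $\mathcal L$ are at least $\kappa/m$, so
\begin{equation}\label{eq:lag}
\E\sqrt{\hl-1}\le\sqrt2\,x+\sum_{\ell\in\mathcal L}\sqrt{2\ell}\,\frac{7\kappa}{m\ell}\le\sqrt2\,x+C\sqrt{\kappa/m}\le Cx .
\end{equation}
Together with \eqref{eq:K}, this gives
\begin{equation}\label{eq:easy}
\E\sum_{k<\hl}\delta_k\le\bd_0+C\KK(x),\qquad\sqrt{\kappa/m}\,\Delta_\hl\le\KK(x).
\end{equation}

\paragraph{Step 3. The persistent bias.}
Condition also on the selection fold, and decompose
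\[
h^{\ge\hl}=h^{\ge\max(\hl,\ell_*)}+\sum_{\ell\in\mathcal L:\ \hl\le\ell<\ell_*}\big(h^{\ge\ell}-h^{\ge2\ell}\big).
\]
As in \eqref{eq:beta}, the first term contributes at most $2\kappa rB\bar\Delta_{\ell_*}\le CB\sqrt\kappa\,\KK(x)$ to $|\beta_\hl|$. For a block $f=h^{\ge\ell}-h^{\ge2\ell}$ we have $\|f\|\le\sqrt\ell\,\bd_\ell$ and $\E[f_t\mid\F_{t-2\ell}]=0$. Hence
\begin{align*}
\Big|\sum_t\E[f_t(G-\hG_{t-\hl})]\Big|
&=\Big|\sum_t\E\big[f_t\{(G_t^\star-G^\star_{t-2\ell})-(\hG_{t-\hl}-\hG_{t-2\ell})\}\big]\Big|\\
&\le\sqrt{\kappa\ell}\;\bd_\ell\,\big\{8B\sqrt\ell+D_\hl+D_{2\ell}\big\}.
\end{align*}
The tests at $\hl$ and $2\ell$ both passed, so
\[
D_\hl+D_{2\ell}\le CB\sqrt\ell+\sum_{j\in\mathcal L,\ j\le2\ell}|\widehat D_j-D_j| .
\]
By \eqref{eq:Dhat} and $j\ge\kappa/m$, the last sum has expectation at most $10B\sum_{j\in\mathcal L,\,j\le2\ell}\sqrt j\le CB\sqrt\ell$. Each block thus contributes at most $CB\sqrt\kappa\,\ell\bd_\ell$ in expectation. Monotonicity gives $\sum_{\ell\in\mathcal L,\,\ell<\ell_*}\ell\bd_\ell\le2\sum_{k<\ell_*}\bd_k$. By \eqref{eq:K}, we obtain $\E|\beta_\hl|\le CB\sqrt\kappa\{\bd_0+\KK(x)\}$.

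\paragraph{Step 4. Conclusion.}
The scoring fold is independent of $\hl$. Lemma~\ref{lem:error} with $b=16B$, \eqref{eq:easy} and Step~3 give
\[
\E\big|\hT_\hl-\E_m\psi_\hl(\hq)\big|\le CB\sqrt\kappa\,\big\{\bd_0+\KK(r\sqrt\kappa)+\|H^\star\|/n\big\}.
\]
Part (a) follows from \eqref{eq:var} and averaging over folds.

In part (b) the right side is $o(B\sqrt{\kappa/n})$. The variable $u_t=e_t^\hl(\hq)-e_t^1(q^\star)$ is $\F_{t-1}$-measurable and bounded by $32B$. By Lemma~\ref{lem:budget} and \eqref{eq:lag},
\[
\|u\|\le2rB+8B\sqrt{(\hl-1)/\kappa}=o_p(B).
\]
Inequality \eqref{eq:ui} now lets us replace $\psi_\hl(\hq)$ by $\psi_1(q^\star)$, as in the proof of Theorem~\ref{thm:clt}. The argument given there for $\widehat\sigma$ also applies, because \eqref{eq:easy} gives $\sum_{k<\hl}\delta_k=o_p(n^{-1/2})$ and $\sqrt\kappa\,\Delta_\hl=o_p(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

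Put $x=r\sqrt\kappa$. For the upper bounds, use Lemma~\ref{lem:error} with $m=n$, together with \eqref{eq:K} and \eqref{eq:var}. The lag $\ell=\max(1,\lfloor x^2\rfloor)$ gives the bound on $\mathcal R$. It also gives the bound on $\mathcal R_{\rm smooth}$ when $x\ge1$, since then $\bd_0\le\KK(x)$. When $x<1$, use lag zero and $\KK(x)=x\bar\Delta_0$.

For the lower bounds, let $T_0=\lceil\kappa/2\rceil$ and $B'=Y_{\max}\sum_{t\ge T_0}w_t\ge B/2$. In each construction, $Y_t=Y_{\max}R\,\one\{t\ge T_0\}$ for a variable $R\in[-1,1]$. After $T_0$ there are no covariates, and actions are independent standard normal. Consequently
\[
\Theta=B'\,\E\Big[R\sum_{t\le T_0}H_t^\star\Big],\qquad q_t^\star=c_t\,\E[R\mid\F_t],
\]
with constants $0\le c_t\le B$. For $t>T_0$, $q_t^\star$ is the same function of the history under every law. Each law is made sequentially unconfounded by using its own transition kernels as the environment. Its action densities are Gaussian or smooth bounded tilts of a Gaussian, so \eqref{eq:l1} holds.

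The fits will always be the true nuisances of a law $P_0$ under which $H_t^\star=A_t$. We use Le Cam's inequality: if all laws in a mixture have an effect that differs from $\Theta(P_0)$ by the same amount $g$, and the $n$-sample mixture is within total variation $1/2$ of $P_0^n$, then the minimax risk is at least $|g|/4$.

\paragraph{Step 1. The term $n^{-1/2}$.}
Take independent standard normal actions, no covariates, and $V=T_0^{-1/2}\sum_{t\le T_0}A_t$. Under $P_0$, $R$ is an independent fair sign. Under $P_1$ it is a sign with conditional mean $\theta\sin V$, where $\theta=1/(4\sqrt n)$. Under $P_1$ the weights are exact, the critic error is at most $B\theta\le rB$, and $|\partial_aq_t^\star|\le B$. The effects differ by $B'\theta\sqrt{T_0/e}$, and $\chi^2(P_1^n\|P_0^n)\le(1+\theta^2)^n-1\le e^{1/16}-1$. Both risks are therefore at least a constant times $B\sqrt{\kappa/n}$.

\paragraph{Step 2. The term $\KK(x)$.}
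We build Gaussian variables that influence both the actions and the outcome and are disclosed gradually. Take a nonincreasing maximizer in the definition of $\KK(x)$, divide it by $\sqrt2$, and set its entries to zero for $k\ge J=\lceil T_0/2\rceil$. Call the result $(u_k)$, and let $a_k=\bd_k\one\{u_k>0\}/8$. Then $(a_k)$ is nonincreasing and $\alpha=\sum_ka_k\le1/8$. At most $4J$ of the $\bd_k$ are nonzero, so
\begin{equation}\label{eq:uk}
\sum_ka_ku_k\ge\frac{\KK(x)}{32\sqrt2},\qquad\sum_ku_k^2\le T_0r^2 .
\end{equation}

Let $W_1,\dots,W_{T_0}$ be independent standard Brownian motions. Define
\[
V=T_0^{-1/2}\sum_{s\le T_0}W_s(1),\qquad R=\sin V,\qquad
\mu_t=\sum_{k<t:\ u_k>0}a_k\frac{W_{t-k}(u_k^2)}{u_k}.
\]
The covariance matrix $\Sigma$ of $(\mu_t)_{t\le T_0}$ satisfies $0\le\Sigma_{ts}\le\sum_ja_{t-s+j}a_j\le\alpha a_{t-s}$ for $s\le t$. Its row sums are at most $2\alpha^2<1$, so $I-\Sigma=\Lambda\Lambda^\top$ for a lower triangular $\Lambda$ with positive diagonal. We claim that
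\begin{equation}\label{eq:chol}
1-2\alpha a_0\le\Lambda_{ss}^2\le1,\qquad|\Lambda_{ts}|\le a_{t-s}\quad(t>s).
\end{equation}
Indeed, if this holds for the columns before $s$, then
\[
\Lambda_{ss}^2=1-\Sigma_{ss}-\sum_{j<s}\Lambda_{sj}^2\ge1-2\alpha a_0,\qquad
|\Lambda_{ts}|=\frac{|\Sigma_{ts}+\sum_{j<s}\Lambda_{tj}\Lambda_{sj}|}{\Lambda_{ss}}\le\frac{2\alpha a_{t-s}}{\Lambda_{ss}}\le a_{t-s}.
\]
Let $A=\mu+\Lambda\nu$, where $\nu$ is an independent standard normal vector. The actions are then independent and standard normal.

The covariate $X_t$ has three parts. The first is the disclosed vector $\{W_s(1)-W_s(u_{t-s}^2)\}_{s\le t}$. The second is an independent label $I_t$, uniform on $\{1,\dots,N\}$. The third is a vector $U_t$ in a unit cube, and it is the only part that differs between the laws.

Under $P_0$, $U_t$ is independent uniform noise. For the alternatives, let $\zeta_t$ collect the standardized increments of $W_t$ between consecutive distinct points of $\{0,1,u_0^2,u_1^2,\dots\}$. Given a map $\omega$ from labels to the cube, let $P_\omega$ be the law with
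\[
U_t=\Phi(\zeta_t)+\omega(I_t)\pmod 1,
\]
where the normal distribution function $\Phi$ acts coordinatewise. Hiding a confounder behind a random function of the covariates follows \citet{RR}. Draw the values of $\omega$ independently and uniformly. If the $nT_0$ sampled labels are distinct, the $U$'s are uniform and independent of everything else. The mixture of the $P_\omega^n$ is thus within total variation $(nT_0)^2/N$ of $P_0^n$, and we take $N$ large.

\emph{The effects.} Under $P_0$, the action $A_t$ is uncorrelated with earlier actions and with all increments disclosed by time $t$. By joint normality it is independent of $S_t$, so $H_t^\star=A_t$. Gaussian integration by parts gives
\[
\Theta(P_0)=\frac{B'}{\sqrt e}\sum_{t\le T_0}\Cov(A_t,V)=\frac{B'}{\sqrt{eT_0}}\sum_{k<J}(T_0-k)a_ku_k\ge\frac{B'\sqrt{T_0}}{2\sqrt e}\sum_ka_ku_k .
\]
Under $P_\omega$, the history $S_t$ is equivalent to $(I_{1:t},\zeta_{1:t},\nu_{1:t-1})$. Hence $H_t^\star=\nu_t/\Lambda_{tt}$, which is independent of $R$. It follows that $\Theta(P_\omega)=0$ and $\|H^\star\|\le2$.

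\emph{The age profile.} Under $P_\omega$ we have $h_t=A_t-\nu_t/\Lambda_{tt}$ for $t\le T_0$, and $h_t=0$ afterwards. For $1\le k<t$, the age-$k$ component has variance $a_k^2+\Lambda_{t,t-k}^2$. For $k=0$ it has variance $a_0^2+(\Lambda_{tt}-1/\Lambda_{tt})^2$. By \eqref{eq:chol} each is at most $2a_k^2\le\bd_k^2$.

\emph{The critic.} Under $P_\omega$ and for $t\le T_0$,
\[
q_t^\star=c_t\,e^{-(T_0-t)/(2T_0)}\sin\Big(T_0^{-1/2}\sum_{s\le t}W_s(1)\Big).
\]
The fit $\hq_t$ is the conditional expectation of this variable given the actions and disclosures up to $t$. It is therefore at least as accurate as the predictor that replaces each $W_s(1)$ by its disclosed part. By \eqref{eq:uk}, $\|\hq_t-q_t^\star\|_2^2\le B^2\sum_ku_k^2/T_0\le r^2B^2$.

Finally, $q_t^\star$ does not depend on the action under $P_\omega$. The fit $\hq_t$ is a constant of size at most $B$ times the sine of a linear function, in which $A_t$ has coefficient $\Cov(A_t,V)\in[0,1]$. So $|\partial_a\hq_t|\le B$, and all these laws lie in the smooth class. By \eqref{eq:uk}, both risks are at least a constant times $B\sqrt\kappa\,\KK(x)$.

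\paragraph{Step 3. The term $\bd_0$ without smoothness.}
Take no covariates, a large frequency $N$, and
\[
V=T_0^{-1/2}\sum_{t\le T_0}\cos(NA_t),\qquad R=\sin V .
\]
Under $P_0$ the actions are independent with the standard normal density $\varphi$. Under $P_1$ the first $T_0$ actions are independent with density $\varphi(a)\{1+(\theta/N)\sin(Na)\}$, where $\theta=\bd_0/2\le1/2$. The perturbation of the density is odd, so $\cos(NA_t)$ has the same law in both cases, and the critic is exact under $P_1$. The weight error is a function of $A_t$ alone and is bounded by $2\theta$. Thus $\delta_0\le\bd_0$, $\delta_k=0$ for $k\ge1$, and $\|H^\star\|\le2$.

By symmetry $\Theta(P_0)=0$. Integration by parts gives
\[
\Theta(P_1)=B'\sum_{t\le T_0}\E_{P_1}\Big[\frac{\partial R}{\partial A_t}\Big]=-B'\theta\sqrt{T_0}\;\E_{P_0}[\sin^2(NA_1)\cos V].
\]
The last expectation is at least $\E_{P_0}\sin^2(NA_1)-\E_{P_0}V^2/2$, which tends to $1/4$ as $N\to\infty$. The total variation distance between $P_0^n$ and $P_1^n$ is at most $nT_0/N$. Taking $N$ large shows that $\mathcal R$ is at least a constant times $B\sqrt\kappa\,\bd_0$. The maximum of the applicable lower bounds is comparable to their sum, which completes the proof. \qed

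\subsection{The rate in Example~\ref{ex:holder}}

Partition $[0,1]^p$ into $J^p$ equal cubes. Let $\widehat\mu$ be the average action in each cube over all periods of the $n'\asymp n$ training trajectories, clipped to $[-1,1]$ and set to zero on empty cubes. Take $\hH_t=A_t-\widehat\mu(X_t)$.

Let $p_j$ be the time-averaged probability of cube $j$. Its count $N_j$ has mean $\bar N_j=n'Tp_j$ and, by the definition of $\tau$, variance at most $2\tau\bar N_j$. So $\Pr(N_j<\bar N_j/2)\le8\tau/\bar N_j$. The sum of the noise terms $A_t-\mu(X_t)$ over the cube is a martingale sum with second moment $\bar N_j$. Splitting on the event $N_j\ge\bar N_j/2$, the expected supremum of $(\widehat\mu-\mu)^2$ on the cube is at most $C(J^{-2s}+\tau/\bar N_j)$. Multiplying by $p_j$ and summing gives
\[
\E\|\hH-H^\star\|^2\le C\{J^{-2s}+\tau J^p/(nT)\}.
\]
The choice $J\asymp(nT)^{1/(2s+p)}$ gives the stated rate. \qed

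\end{document}
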